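# THE PRICE OF DENIABILITY IN GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group testing algorithm is $\delta$-deniable if every defective individual is omitted by at least $\delta$ defective sets consistent with the test results. Its accuracy is the ratio of possibly defective to truly defective individuals. Known algorithms protect defective individuals by hiding them in separate groups, and it was left open whether deniability can increase the number of tests. We show that protection can be shared, and we determine what sharing costs. For every fixed $\delta$, average-case accuracy $1+\varepsilon$ is achievable with $O(D\log(n/D))$ adaptive binary tests, where $n$ is the population size and $D$, large in terms of $\delta/\varepsilon$, bounds the number of defectives. The best constant in this bound, over all prevalences, is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. Against an observer who has also cleared $\delta-1$ individuals, it is $(1/\varepsilon)^{\Theta(\delta/\varepsilon)}$. At a constant prevalence $p$, the optimal number of tests per individual is exponential in $1/\varepsilon$, and we find the exponent within a factor of $1+p$.

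## 1 INTRODUCTION

In group testing (GT), introduced by Dorfman (1943), an unknown set of at most $D$ defective elements among $n$ is learned by asking whether chosen pools contain a defective element. With adaptive tests, $O(D\log(n/D))$ queries identify the set exactly (Hwang, 1972).

Exact identification is undesirable when being defective is sensitive information. Anonymous (2026) therefore proposed *deniable* group testing, in which the results must never prove that a particular individual is defective. Their GROUPING algorithm works with inseparable groups of $\delta+1$ elements and has accuracy $\delta+1$. They suggest that an average accuracy of about $\delta+1$ is needed when defectives are rare, since each has its own protectors. They also ask whether deniability raises or lowers the number of queries.

We show that one non-defective element can protect arbitrarily many defective ones, so the average accuracy can approach $1$ for every $\delta$. This has an exponential cost in tests, which no algorithm can avoid.

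### 1.1 OUR CONTRIBUTION

**Model.** We use the binary feedback, deniability and average-case accuracy of Anonymous (2026). We also consider a stronger guarantee, $\delta$-*robustness* (Section 3). All algorithms are deterministic, and their privacy holds on every input.

**CHECKSUM algorithm.** For dense instances, we complete the defective set in each block to a codeword and find that codeword by testing complements (Theorem 2).

**INTERPOLATION algorithm.** For sparse instances, we learn the polynomial curve through the defective elements of a block, without learning which of its points are defective (Theorem 4).

**Lower bound.** We prove a sphere-packing inequality for arbitrary deniable decision trees and derive lower bounds on the number of tests (Theorem 5).

Together these give our main result, Theorem 6. For fixed $\delta$, the optimal bound for accuracy $1+\varepsilon$ that is valid at all prevalences is
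$$(1/\varepsilon)^{\Theta(1/\varepsilon)}\cdot D\ln(n/D)\quad\text{tests}.$$
At a constant prevalence $p=D/n$, the optimal number $t$ of tests satisfies
$$(1-o(1))\,\frac{h(p)}{p\,\varepsilon}\;\le\;\ln\frac tn\;\le\;(1+p+o(1))\,\frac{h(p)}{p\,\varepsilon},$$
where $h$ is the binary entropy in nats. In particular, $n$ tests identify everyone, yet a deniable algorithm with $n^{100}$ tests leaves $\Omega(n/\log n)$ non-defective individuals under suspicion on average, and this order is attained.

## 2 RELATED WORK

The closest work is Anonymous (2026). Besides GROUPING, it gives an adaptive algorithm whose accuracy is studied experimentally, and lower bounds on the worst-case accuracy of monotonic algorithms. For binary feedback, those bounds come from a singleton input and do not constrain average accuracy or the number of tests. Without privacy, finding a slightly enlarged superset of the defectives was studied by McMorrow & Scarlett (2025); that task is never harder than exact recovery.

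Other forms of privacy in GT include differential privacy through noise (Gonen et al., 2025), secrecy against an eavesdropper who sees some outcomes (Cohen et al., 2016), and privacy against participants who see their own tests (Gerbner & Vizer, 2017). In private sequential learning (Tsitsiklis et al., 2018), the observer sees the queries but not the answers. Our observer sees everything, as in **query auditing** (Kleinberg et al., 2000; Kenthapadi et al., 2005), where one decides whether given queries disclose an individual value.

Our constructions use the checksum of Varshamov & Tenengolts (1965), see also Graham & Sloane (1980), and the codes of Reed & Solomon (1960), which Kautz & Singleton (1964) brought to GT for exact identification. The outputs of a deniable algorithm are *stopping sets* in the sense of Di et al. (2002). Our lower bound is related in spirit to Kraft's inequality, to sphere packing for asymmetric errors, and to the bound of Paturi et al. (1999) on isolated solutions of bounded-width formulas.

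## 3 FORMAL MODEL

Let $N$ be a domain of $n$ elements. A set is ***admissible*** if it has at most $D$ elements. Throughout, $n\ge 3D$ and $p=D/n$. A ***test*** $Q\subseteq N$ is positive on the defective set $S$ if $Q\cap S\neq\emptyset$, and negative otherwise. A deterministic adaptive algorithm produces a ***feedback vector*** $F(S)$. Let $A(S)$ be the family of admissible sets with feedback $F(S)$. The ***possibly defective*** elements form the set $U(S)=\bigcup_{S'\in A(S)}S'$, and we call $|U(S)\setminus S|$ the ***excess***.

**Deniability.** An algorithm is $\delta$-deniable if, for every admissible $S$ and every $x\in S$, at least $\delta$ sets in $A(S)$ omit $x$.

**Robustness.** An algorithm is $\delta$-robust if, for every nonempty admissible $S$ and every $X\subseteq N$ with $|X|\le\delta$, some nonempty set in $A(S)$ is disjoint from $X$.

**Accuracy.** The accuracy is $\mathbb E\big[|U(S)|/|S|\big]$, where $S$ is a uniformly random nonempty admissible set.

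Robustness says that an observer who has cleared $\delta-1$ individuals is still not certain that any given individual is defective. This formalizes the interpretation given in the abstract of Anonymous (2026). It implies $\delta$-deniability: if fewer than $\delta$ nonempty sets in $A(S)$ omitted $x$, then $x$ together with one element from each would form a violating set $X$.

Let $t_\delta(n,D,\varepsilon)$ be the least worst-case number of tests of a $\delta$-deniable algorithm with accuracy at most $1+\varepsilon$. The ***price of deniability*** is
$$P_\delta(\varepsilon)=\limsup_{D\to\infty}\ \sup_{n\ge 3D}\ \frac{t_\delta(n,D,\varepsilon)}{D\ln(n/D)}.$$
Define $P^{\rm rob}_\delta(\varepsilon)$ in the same way for $\delta$-robust algorithms.

Since $\binom n{d-1}\le\frac12\binom nd$ for $d\le D$, we have
$$\Pr[\,|S|\le D-i\,]\le 2^{1-i}.\tag{1}$$
Given $|S|$, the number of defectives in a fixed set is hypergeometric, so it obeys the Chernoff bounds (Hoeffding, 1963). For $0<\varepsilon\le1/2$ we put
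$$k=\lceil C_0\,\delta/\varepsilon\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

## 4 CHECKSUM ALGORITHM

For $1\le r<m\le n$, an *$r$-code* is a family $\mathcal W$ of subsets of $[m]$, called words, such that $[m]\in\mathcal W$ and
$$|W\setminus W'|\ge r+1\quad\text{for all distinct }W,W'\in\mathcal W\text{ with }|W'|\le|W|.$$
Order the words by nondecreasing size. For $T\subseteq[m]$, let $W(T)$ be the first word containing $T$, and let $\mathrm{loss}(T)=|W(T)\setminus T|$.

**Algorithm.** Start with $R=N$ and $c=0$. While $|R|\ge2m$ and $c+(r+1)m<D$, do the following.

1. Remove the first $m$ elements from $R$. Call this block $B$ and identify it with $[m]$.
2. Test $B\setminus W$ for $W\in\mathcal W$ in order, until a test is negative. Let $W_B$ be that word.
3. Add to $c$ the least size of a set $T$ with $W(T)=W_B$.

The final set $R$ is left untested. The counter $c$ ensures that the alternative explanations constructed below are admissible.

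**Lemma 1.** *CHECKSUM is $r$-robust and $(m-1)$-deniable, and uses at most $(n/m)|\mathcal W|$ tests. Its excess is at most $|R|+\sum_B\mathrm{loss}(S\cap B)$, and $\mathbb E\big[|R|\ \big|\ |S|=d\big]=O(rmn/d)$.*

*Proof. Step 1: privacy.* Let $|X|\le r$. Every word preceding $W_B$ omits at least $r+1$ elements of $W_B$, so $W(W_B\setminus X)=W_B$. In each processed block meeting $X$, choose $W_B\setminus X$. In every other processed block, choose a smallest $T$ with $W(T)=W_B$. Finally, add any one element of $R\setminus X$.

The resulting set is nonempty, avoids $X$ and has feedback $F(S)$. Its size is $1$ if no block was processed, and at most $c+rm+1\le D$ otherwise. Since $|R|\ge m$, the last element can be chosen in at least $m-|X|$ ways. This proves both privacy claims.

*Step 2: excess.* The set $U(S)$ lies in the union of $R$ and the words $W_B$, which gives the bound on the excess. If the loop ends with $|R|\ge2m$, then $|S\setminus R|\ge c\ge D-(r+1)m$. In that case $R$ is a suffix of $N$ with at most $(r+1)m$ defectives. In a random $d$-set, the $i$-th element from the end has expected position $i(n+1)/(d+1)$ from the end. Hence the expectation of $|R|$ is at most $2m+((r+1)m+1)(n+1)/(d+1)$. □

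**Theorem 2.**

*(a) Fix $\delta$ and $p_0>0$. If $p\ge p_0$, $\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$, then*
$$\ln\big(t_\delta(n,D,\varepsilon)/n\big)\le(1+p+o(1))\,h(p)/(p\varepsilon).$$

*(b) If $D\ge k^{60}$ and $n\le k^{25}D$, there is a $\delta$-robust algorithm with accuracy at most $1+\varepsilon$ that uses $k^{O(k)}D$ tests.*

*Proof.* The set $T=S\cap B$ has the same distribution for all blocks. In each part we choose a random code, bound the expected loss, and fix a code that achieves the bound.

*Part (a).* Fix $\eta>0$, and let $m=\lceil(1+\eta)(1+p)/(p\varepsilon)\rceil$ and $m_0=\lceil pm+m^{2/3}\rceil$. Choose a uniformly random residue $\xi$ modulo $m+1$. The words are $[m]$ and all sets of size at most $m_0$ whose elements sum to $\xi$ modulo $m+1$. Deleting or replacing one element changes the sum, so this is a $1$-code for large $m$. Also $m-1\ge\delta$ for large $m$.

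Suppose $|T|\le m_0-2$, and let $\sigma=\xi-\sum_{x\in T}x \bmod (m+1)$. If $\sigma\notin T$, the loss is at most $1$. In any case it is at most $2$: there are at least $(m-1)/2$ disjoint pairs of residues with sum $\sigma$, and one of them avoids $T\cup\{0\}$.

We have $\Pr[\sigma\in T]=\mathbb E|T|/(m+1)\le p$ and $\Pr[|T|>m_0-2]\le e^{-\Omega(m^{1/3})}$. The expected loss is therefore at most $1+p+o(1)$. By Lemma 1 and (1) with $i=\sqrt D$, the accuracy is at most
$$1+\frac{(n/m)(1+p+o(1))+O(m)}{D-\sqrt D}+n2^{1-\sqrt D}\;\le\;1+\frac{(1+o(1))\,\varepsilon}{1+\eta},$$
where we used $m/D=o(\varepsilon)$. Finally, $|\mathcal W|\le1+e^{m\,h(m_0/m)}=e^{(1+o(1))\,m\,h(p)}$. Let $\eta\to0$.

*Part (b).* Let $r=\delta$ and $m=\lfloor kn/D\rfloor$, so that $3k\le m\le k^{26}$. Put $V=\sum_{i\le\delta}\binom mi\le(em/\delta)^\delta$. Select each subset of $[m]$ of size at most $2k$ independently with probability $\pi=1/(mV^2)$. Delete a selected $W$ if another selected $W'$ has $|W'|\le|W|$ and $|W\setminus W'|\le\delta$. There are at most $V^2$ candidates for $W'$. The survivors, together with $[m]$, form a $\delta$-code.

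A set $T$ with $|T|\le3k/2$ has at least $(m/(10\delta))^{5\delta}$ supersets of size $|T|+5\delta\le 2k$. This number is at least $m^2V^2$, because $m\le(2m/\delta)^\delta$ and $m/\delta\ge C_0$. So none of these supersets is selected with probability at most $e^{-m}\le1/m$. Given the first selected one, it is deleted with probability at most $\pi V^2=1/m$.

Since $\Pr[|T|>3k/2]\le e^{-\Omega(k)}$, the expected loss is at most $5\delta+2+me^{-\Omega(k)}\le8\delta$. By Lemma 1 and (1) with $i=D/2$, the accuracy is at most
$$1+32\delta/k+O(k^{52}/D)+n2^{1-D/2}\le1+\varepsilon.$$
The number of tests is at most $(n/m)(m+1)^{2k}=k^{O(k)}D$. □

## 5 INTERPOLATION ALGORITHM

CHECKSUM enumerates a family whose size is a high power of $n/D$. For $n\ge k^{25}D$ we first reduce each block to $k^{O(1)}$ candidates, at a cost logarithmic in $n/D$.

Let $q\in[k^6,2k^6]$ be prime, $b=\delta+1$ and $m^*=kn/(4D)$. Let $a$ be the largest integer with $bq^{a+1}\le m^*$; then $a\ge3$. Put $\beta=\lfloor m^*/q^{a+1}\rfloor$ and $m=\beta q^{a+1}$. We have
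$$b\le\beta<bq,\qquad q\beta\le k^{14},\qquad m^*/2\le m\le m^*.$$
Split $N$ into blocks of size $m$ and one last part of size in $[m,2m)$. Split each block into *cells* of size $\beta$, indexed by $(\alpha,y)\in\mathbb F_q\times\mathbb F_q^a$. Split each cell, and also the last part, into *groups* with sizes in $[b,2b)$.

Our fallback is the adaptive GROUPING algorithm of Anonymous (2026). On a block or on the last part, with defective set $T$, it finds exactly the groups that meet $T$ by repeated binary search. It uses $O((|T|+1)\log m)$ tests, all of which are unions of groups.

A *$j$-transversal* is a set of $j$ elements from distinct cells. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $\Omega$ be a union of $q$ cells and let $k/32\le j\le k$. There are sets $W_1,\dots,W_M\subseteq\Omega$ of size $j+100\delta$, with $M\le k^{O(k)}$, for which the following hold with $W_{M+1}=\Omega$.*

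*(i) All but a $k^{-14}$ fraction of the $j$-transversals lie in one of $W_1,\dots,W_M$.*

*(ii) For every $i\le M+1$ and every $X$ with $|X|\le\delta$, some $j$-transversal lies in $W_i\setminus X$ and in none of $W_1,\dots,W_{i-1}$.*

**Algorithm.** Run GROUPING on the last part. Process each block as follows.

1. For $i=1,\dots,a$, go through the polynomials $f$ over $\mathbb F_q$ of degree less than $k$, in order of nondecreasing degree, with $\deg0=-1$. For each $f$, test the union of the cells $(\alpha,y)$ with $y_i\ne f(\alpha)$. Stop at the first negative test and call its polynomial $f_i$. If there is none, finish the block with GROUPING.
2. Let $j=1+\max_i\deg f_i$. If $j<k/32$, finish the block with GROUPING.
3. Let $\Omega$ be the union of the $q$ cells $(\alpha,f_1(\alpha),\dots,f_a(\alpha))$. Using Lemma 3, test $\Omega\setminus W_1,\Omega\setminus W_2,\dots$ until a test is negative.

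### 5.1 ANALYSIS

**Theorem 4.** *If $D\ge k^{60}$ and $n\ge k^{25}D$, then INTERPOLATION is $\delta$-robust, has accuracy at most $1+\varepsilon$, and uses $k^{O(k)}D\ln(n/D)$ tests.*

*Proof. Step 1: number of tests.* There are at most $8D/k$ blocks. Outside GROUPING, each uses at most $aq^k+M+1$ tests, and $a\le\ln m=O(\ln(n/D))$. All calls to GROUPING together use $O(D\ln m)$ tests.

*Step 2: robustness.* Fix $|X|\le\delta$, and let $T$ be the defective set in one block or in the last part. We find a set $T'$ that avoids $X$, gives the same answers, has $|T'|\le|T|$, and is nonempty if $T$ is. The union of these sets is the required member of $A(S)$.

If GROUPING was called, all tests in this part were unions of groups. Take one element outside $X$ from each group meeting $T$.

Otherwise $T\subseteq\Omega$. We claim that $T$ meets at least $j$ cells. If not, take $i$ with $\deg f_i=j-1$. Some polynomial of smaller degree agrees with $f_i$ on the cells meeting $T$, and it would have given an earlier negative test.

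Conversely, every $j$-transversal of $\Omega$ reproduces the answers of Stage 1, because distinct polynomials of degree less than $j$ agree at fewer than $j$ points. Lemma 3(ii) supplies such a transversal that avoids $X$ and also reproduces the answers of Stage 3.

*Step 3: excess in one block.* Condition on $|S|=d\ge D/2$. Then $J=|T|$ has mean in $[k/16,k/4]$, and given $J$ the set $T$ is uniform. The excess in the block is at most $2bJ$ if GROUPING is called, and at most $k^{14}$ otherwise. Consider the following cases in order.

- *$J\notin[k/32,k]$.* This has probability $e^{-\Omega(k)}$. By Cauchy–Schwarz, it contributes at most $1$ to the expected excess.
- *Two defectives share a cell.* This has probability at most $k^2/q^{a+1}$ and contributes at most $1$.
- *Two defectives in different cells share $\alpha$.* This has probability at most $k^2/q$. Stage 1 then fails and GROUPING is called, so the contribution is at most $2bk^3/q\le1$.
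- *The values $\alpha$ are distinct, but all $a$ interpolating polynomials have degree less than $J-1$.* Given distinct values $\alpha$, the vectors $y$ are independent and uniform. So this has probability at most $q^{-a}\le k^{-18}$ and contributes at most $1$.
- *Otherwise,* Stage 1 finds the interpolating polynomials and $j=J$. Given these polynomials, $T$ is a uniform $j$-transversal of $\Omega$. By Lemma 3(i), the expected excess is at most $100\delta+1$.

The expected excess per block is thus at most $105\delta$.

*Step 4: accuracy.* The last part has at most $k/2$ defectives in expectation, so it adds at most $bk$ to the expected excess. Given $d\ge D/2$, the total is at most $840\delta D/k+bk\le\varepsilon D/4$. The excess never exceeds $k^{15}D$. By (1), the accuracy is at most $1+\varepsilon/2+k^{15}D\,2^{1-D/2}\le1+\varepsilon$. □

## 6 LOWER BOUND

In a deniable algorithm, no test meets $U(S)$ in exactly one element. This forces the possible outputs to be far apart, and each negative test reduces their number further. An accurate algorithm needs many possible outputs, so it can afford only a few negative tests. Each must then carry much information, which is possible only if it is found among very many positive ones.

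**Theorem 5.** *Let $\varepsilon\le1/4$ and $\ln(8D)\le2\varepsilon D$, and put $\Gamma=\varepsilon\ln\frac{15}{\varepsilon p}$. Consider an algorithm with accuracy at most $1+\varepsilon$ and at most $t$ tests. Suppose that it is $\delta$-deniable and $r=1$, or that it is $\delta$-robust and $r=\delta$.*

*(a) Let $\omega$ be an integer with $\lambda=p\omega\ge1$, and let $\Gamma/\ln(1+\lambda)\le\gamma\le1/(2\lambda)$. Then*
$$\frac{\gamma D}{r}\,\ln\frac{e\,r\,t}{\gamma D}\;\ge\;n\,h(p)-\Gamma D-n\,h(\lambda\gamma).$$

*(b) If $\Gamma\le1/8$, then $t\ge\Gamma D\,e^{1/(4\Gamma)-1}$.*

*(c) If $p\le\varepsilon^2/500$, then $t=\Omega\Big(\dfrac{(2\varepsilon)^{-r}}{r\ln(1/\varepsilon)}\,D\ln\dfrac nD\Big)$.*

*Proof.* See Appendix B. □

Parts (b) and (c) apply however rare the defectives are. By (b), if $D\ge\ln^4n$, polynomially many tests force $\varepsilon=\Omega(1/\ln^2n)$. By (c), for fixed $\varepsilon$ the cost of robustness is exponential in $\delta$, which matches Theorem 4 up to a logarithmic factor in the exponent. Part (a) yields our main result.

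**Theorem 6.**

*(a) There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $\delta\ge1$ and $\varepsilon\le\min\{\varepsilon_0,1/\delta\}$,*
$$(1/\varepsilon)^{c/\varepsilon}\le P_\delta(\varepsilon)\le P^{\rm rob}_\delta(\varepsilon)\qquad\text{and}\qquad(1/\varepsilon)^{c\delta/\varepsilon}\le P^{\rm rob}_\delta(\varepsilon)\le(1/\varepsilon)^{C\delta/\varepsilon}.$$

*(b) Fix $\delta$ and $p_0>0$. If $p_0\le p\le1/3$, $\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$, then*
$$(1-o(1))\,\frac{h(p)}{p\,\varepsilon}\;\le\;\ln\frac{t_\delta(n,D,\varepsilon)}n\;\le\;(1+p+o(1))\,\frac{h(p)}{p\,\varepsilon}.$$

*Proof.* The upper bounds follow from Theorems 2 and 4, since $k\ln k=O((\delta/\varepsilon)\ln(1/\varepsilon))$ when $\varepsilon\le1/\delta$.

For the lower bounds in (a), let $D$ be large and take $n=\lceil\varepsilon^{-1/4}\rceil D$, $\lambda=\lceil\varepsilon^{-1/2}\rceil$ and $\gamma=4\varepsilon$. For small $\varepsilon$ we have $\Gamma\le2\varepsilon\ln(1/\varepsilon)$ and $\lambda\gamma\le8\sqrt\varepsilon$, so Theorem 5(a) applies. Its right-hand side is at least $\frac12nh(p)\ge\frac18D\ln(1/\varepsilon)$. Therefore
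$$\frac{e\,r\,t}{4\varepsilon D}\ge(1/\varepsilon)^{r/(32\varepsilon)}.$$
This gives $t\ge(1/\varepsilon)^{r/(33\varepsilon)}D\ln(n/D)$ for small $\varepsilon$, uniformly in $r$.

For (b), we have $\Gamma=(1+o(1))\,\varepsilon\ln(1/\varepsilon)$. Take $\omega=\lceil1/(p\varepsilon\ln(1/\varepsilon))\rceil$ and $\gamma=\Gamma/\ln(1+\lambda)$. Then $\gamma=(1+o(1))\varepsilon$ and $\lambda\gamma=o(1)$. Theorem 5(a) gives $\ln(et/(\gamma D))\ge(1-o(1))\,h(p)/(p\varepsilon)$. Finally, $\ln(en/(\gamma D))=o(1/\varepsilon)$. □

## 7 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

Deniability is compatible with average accuracy arbitrarily close to $1$, but it can increase the number of tests exponentially. The guarantee is logical rather than statistical: at accuracy $1+\varepsilon$, a typical marked individual is very likely to be defective, although this is never certain.

Several questions remain open. The lower bounds in Theorem 6(a) are attained at a prevalence polynomial in $\varepsilon$. For fixed $\varepsilon$ and $\delta=1$, as $p\to0$, we prove only a factor $\Omega(1/(\varepsilon\ln(1/\varepsilon)))$, and we expect an exponential one. The factor $1+p$ in Theorem 6(b) comes from the imperfect packing of the checksum code. We have not treated non-adaptive algorithms or quantitative feedback, and our constants are not optimized.

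## A APPENDIX: PROOF OF LEMMA 3 FROM SECTION 5

Put $s=100\delta$, $g=25\delta$ and $w=j+s\le2k$. A uniformly random $w$-transversal contains a fixed $j$-transversal with probability
$$\theta=\prod_{i=0}^{j-1}\frac{w-i}{(q-i)\beta},\qquad k^{-14k}\le\theta\le k^{-20}.$$
Draw $M=\lceil15\ln k/\theta\rceil$ independent uniform $w$-transversals $W_1,\dots,W_M$. Then $M\theta\le16\ln k$ and $k^{-17}\le(1-\theta)^M\le k^{-15}$. Call $W_i$ *bad* if (ii) fails for $i$. We bound the probability of this event conditionally on $W_i=W$. It suffices to consider $X\subseteq W$ with $|X|=\delta$.

*Step 1: large overlaps are rare.* Let $E$ be the event that some earlier $W_l$ shares at least $j+g$ elements with $W$. Since $\binom w{j+g}=\binom w{3g}\le w^{3g}$,
$$\Pr[E]\le M\,w^{3g}\,\theta\,(w/q)^g\le16\ln k\cdot(16/k^2)^{25}\le k^{-24}.$$

*Step 2: many separated candidates.* Fix $X$, and let $v=|W\setminus X|=j+99\delta$. Choose a maximal family $\mathcal P$ of $j$-subsets of $W\setminus X$ such that $|P\setminus P'|\ge g$ for distinct members. Passing to complements in $W\setminus X$, we see that each member excludes at most $2^s\binom vg$ subsets. Hence
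$$|\mathcal P|\ge\frac{\binom v{99\delta}}{2^s\binom vg}\ge2^{-s}\Big(\frac js\Big)^{74\delta}\ge\Big(\frac j{400\delta}\Big)^{50\delta}\ge\Big(\frac j{400}\Big)^{50}\ge k^{20}.$$
Here we used $(x/\delta)^\delta\ge x$ for $x\ge2\delta$.

*Step 3: some candidate is uncovered.* View the members of $\mathcal P$ as bins. Put each earlier $W_l$ into the first bin that it contains, if there is one. Outside $E$, no $W_l$ contains two members of $\mathcal P$. So if $E$ does not occur and every member is covered, then every bin is nonempty.

For independently thrown balls, the probability that all bins in a given family are nonempty is at most the product of the individual probabilities (Dubhashi & Ranjan, 1998). Each bin is empty with probability at least $(1-\theta)^M\ge k^{-17}$, so this product is at most $e^{-k^3}$. A union bound over $X$ gives
$$\Pr[W_i\text{ is bad}\mid W_i]\le k^{-24}+4^ke^{-k^3}\le k^{-23}.$$

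*Step 4: deletion.* The expected fraction of $j$-transversals that lie in no $W_i$, or in a bad one, is at most $k^{-15}+M\theta k^{-23}\le2k^{-15}$. Fix an outcome achieving this bound and delete the bad sets. Deletion preserves (ii) for the sets that remain.

Now replace the last remaining set by $\Omega$. Its witnesses for (ii) are also witnesses for $\Omega$. The fraction of transversals not covered by the preceding sets is at most $2k^{-15}+\theta\le k^{-14}$. □

## B APPENDIX: PROOF OF THE LOWER BOUNDS IN THEOREM 5 FROM SECTION 6

Write $F=F(S)$ and $U=U(S)$, and let $H$ denote entropy in nats. We use the following consequence of subadditivity. If a random subset of a $y$-element set has expected size at most $x$, its entropy is at most $y\,h(x/y)$ when $x\le y/2$, and at most $x\ln(ey/x)$ when $x\le y$.

**Step 1: the feedback has high entropy.** Since $|S|\le D$, the accuracy bound gives $\mathbb E|U\setminus S|\le\varepsilon D$ and $\mathbb E|U|\le(1+\varepsilon)D\le2D$. Given $F$, the set $S$ is determined by the subset $U\setminus S$ of $U$. By the joint concavity of $x\ln(ey/x)$, we get $H(S\mid F)\le\varepsilon D\ln(2e/\varepsilon)$. Also
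$$H(S)\ge\ln\binom nD\ge nh(p)-\tfrac12\ln(8D)\ge nh(p)-\varepsilon D.$$
As $2e^2<15$, it follows that
$$H(F)\ge nh(p)-\varepsilon D\ln(15/\varepsilon).\tag{2}$$
For $p\le1/3$ and $\varepsilon\le1/4$ the right-hand side exceeds $D\ln2$, so $t\ge D$.

**Step 2: a packing inequality.** Every positive test $Q$ contains at least $r+1$ elements of $U$. Indeed, $Q\cap U$ meets every member of $A(S)$, so a smaller intersection would contradict deniability or robustness.

View the algorithm as a decision tree. At a node $v$, let $L_v$ be the set of *live* elements, meaning those in no earlier negative test. The *width* of the test $Q$ at $v$ is $|Q\cap L_v|$. For a leaf, let $w_1,w_2,\dots$ be the widths of the negative tests on its path. Since $U$ stays live, $\sum_iw_i\le n-|U|$. Put $\Phi(w)=\Pr[\mathrm{Bin}(w,p)\le r]$. We claim that, for every $\theta\ge0$,
$$\sum_{\text{leaves}}p^{|U|}\prod_i\big(\Phi(w_i)+\theta\big)\le(1+\theta)^t,\tag{3}$$
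where the sum is over the leaves reached by nonempty admissible sets.

Let $\mathcal V_v$ be the family of all subsets of $L_v$, of any size, that have at least $r+1$ elements in every earlier positive test. It is closed under adding live elements. Let $z(v)$ be the probability that $T\in\mathcal V_v$, where $T$ contains each element of $L_v$ independently with probability $p$.

Let $Q$ be the test at $v$, of width $w$, and let $v_0$ and $v_1$ be the negative and positive children. The two events
$$\{T\in\mathcal V_{v_1}\}\qquad\text{and}\qquad\{T\setminus Q\in\mathcal V_{v_0},\ |T\cap Q|\le r\}$$
are disjoint, and each implies $T\in\mathcal V_v$. By independence, the second has probability $\Phi(w)z(v_0)$. Thus $z(v)\ge z(v_1)+\Phi(w)z(v_0)$. Also $z(v)\ge z(v_0)$, because $T\setminus Q\in\mathcal V_{v_0}$ already implies $T\in\mathcal V_v$. Hence
$$(1+\theta)\,z(v)\ge z(v_1)+(\Phi(w)+\theta)\,z(v_0).$$
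At the root $z=1$. At each leaf in the sum we have $U\in\mathcal V_v$, so $z(v)\ge p^{|U|}$. Induction along the tree proves (3).

By Gibbs' inequality, (3) implies
$$H(F)\le\mathbb E\Big[|U|\ln\frac1p+\sum_i\ln\frac1{\Phi(w_i)+\theta}\Big]+\theta t.\tag{4}$$
We will combine this with
$$\mathbb E\Big[|U|\ln\frac1p+(n-|U|)\ln\frac1{1-p}\Big]=nh(p)+(\mathbb E|U|-D)\ln\frac{1-p}p\le nh(p)+\varepsilon D\ln\frac1p.\tag{5}$$

**Part (a).** Write $\Phi(w)=(1-p)^wV(w)$, where $V(w)=\sum_{i\le r}\binom wi\big(\frac p{1-p}\big)^i$. From (2), (5) and (4) with $\theta=0$,
$$\mathbb E\sum_i\ln V(w_i)\le\Gamma D.\tag{6}$$
Inside a $w$-element set, choose $r$ disjoint parts with sizes $u_1,\dots,u_r\le\omega$ summing to $\min\{w,r\omega\}$. Counting the subsets with at most one element from each part gives $V(w)\ge\prod_l(1+pu_l)$. By concavity, $\ln(1+pu_l)\ge(u_l/\omega)\ln(1+\lambda)$. Therefore
$$\ln V(w)\ge\min\{w/\omega,\,r\}\cdot\ln(1+\lambda).$$

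Call a test *wide* if its width is at least $r\omega$, and *narrow* otherwise. Let $I\subseteq[t]$ be the set of positions of the wide negative tests. Let $Y\subseteq N$ be the set of elements that cease to be live at narrow negative tests. By (6),
$$\mathbb E|I|\le\gamma D/r\le t\qquad\text{and}\qquad\mathbb E|Y|\le\omega\gamma D=\lambda\gamma n.$$

The pair $(I,Y)$ determines $F$, as we see by replaying the algorithm. A wide test is negative exactly when its position is in $I$. A narrow test is negative exactly when all its live elements are in $Y$, because defective elements are always live and never belong to $Y$. Hence
$$H(F)\le\frac{\gamma D}r\ln\frac{e\,r\,t}{\gamma D}+n\,h(\lambda\gamma).$$
Together with (2), this proves (a).

**Part (b).** Let $K=1/(4\Gamma)\ge2$ and $\theta=e^{1-K}$. For a width $w$, put $x=w\ln\frac1{1-p}$; then $\Phi(w)\ge(1+x)e^{-x}$. If $x\le K$, then $1+x\ge e^{x/K}$. If $x\ge K$, then $\theta\ge e^{-(1-1/K)x}$. In both cases
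$$\Phi(w)+\theta\ge(1-p)^{(1-1/K)w}.$$
Since $\mathbb E[n-|U|]\ge n/2$ and $\ln\frac1{1-p}\ge p$, inequalities (4) and (5) give
$$H(F)\le nh(p)+\varepsilon D\ln\frac1p-\frac D{2K}+\theta t.$$
Comparing with (2) yields $\theta t\ge D/(2K)-\Gamma D=\Gamma D$.

**Part (c).** Form $Z$ from $U$ by deleting each element independently with probability $2\varepsilon/(1+\varepsilon)$. Then $\mathbb E|Z|\le(1-\varepsilon)D$, so by the concavity of $h$,
$$H(Z)\le n\,h((1-\varepsilon)p)\le nh(p)-\varepsilon D\ln\frac{1-p}p.$$
Let $I$ be the set of positions of the positive tests that are disjoint from $Z$. Each positive test contains at least $r+1$ elements of $U$, so $\mathbb E|I|\le xt$ with $x=(2\varepsilon)^{r+1}$.

A test is positive exactly when it meets $Z$ or its position is in $I$. Thus $(Z,I)$ determines $F$, and (2) gives
$$xt\ln\frac ex\;\ge\;H(I)\;\ge\;\varepsilon D\Big(\ln\frac{1-p}p-\ln\frac{15}\varepsilon\Big)\;\ge\;\frac{\varepsilon D}2\ln\frac1p,$$
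where the last step uses $p\le\varepsilon^2/500$. Since $\ln(e/x)=O(r\ln(1/\varepsilon))$, part (c) follows. □
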